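# Flat-Fee Pricing of Cloud Jobs under Arbitrary Demand: Regret Exponent 3/4 on One Server, and 2/3 under Decreasing Hazard Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Occupation-oblivious pricing charges a cloud job one fee at admission, however long it runs. The regret bound given for it, of order $T^{2/3}$ in the horizon $T$, assumes random arrivals and i.i.d. budgets. We let arrival times and budgets form an arbitrary sequence fixed in advance. Each job uses one of $C$ servers, runtimes are i.i.d. with mean at least one and bounded second moment, and budgets are bounded and private. We give a mechanism with regret $O(CT^{3/4}\log^{1/4}T)$ against the best static price. Our main result is a lower bound of $\Omega(T^{3/4}/\log T)$ for one server. It holds even when all jobs have the same known runtime and arrivals are evenly spaced. Reusing a resource therefore raises the minimax exponent of adversarial posted pricing from $2/3$ to $3/4$. When the runtime distribution has a decreasing hazard rate, a different tuning of our mechanism has regret $O(CT^{2/3}\log^2T)$, and this exponent of $T$ is also optimal.**

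## I. INTRODUCTION

A customer who cannot predict the length of a job may still want to know its cost in advance. Zhang, Wu, Huang and Li [1] proposed occupation-oblivious pricing for such customers. The provider quotes a lump sum, runs an accepted job to completion, and learns its price from past sales. Their regret bound against the best static price grows as $T^{2/3}$. It assumes uniformly random arrival times and i.i.d. budgets, although their experiments use recorded arrivals that do not follow this model.

With unlimited supply, such assumptions are unnecessary: the minimax regret on arbitrary budgets is $T^{2/3}$ up to logarithms [2]. With a limited supply that never returns, arbitrary demand can force linear regret [4]. A cloud lies between these cases, since its servers are scarce but come back. This raises a basic question:

*Can a provider still learn a flat fee at the rate $T^{2/3}$ when demand is arbitrary?*

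In general it cannot. The obstacle is present even when every runtime is known and equal to one, and it disappears for a broad class of highly variable runtimes. Our results are for unit-demand jobs whose runtimes are i.i.d. with mean at least one and bounded second moment.

▷ We give a mechanism with regret $O(CT^{3/4}\log^{1/4}T)$ on every demand sequence (Theorem 1). It never estimates runtimes, and the bound does not depend on the number of requests.

▷ For decreasing hazard rates we obtain $O(CT^{2/3}\log^2T)$ (Theorem 2). This covers exponential, hyperexponential and finite-variance Lomax runtimes, as well as Weibull runtimes of shape at most one.

▷ On one server with unit runtimes, every mechanism has regret $\Omega(T^{3/4}/\log T)$ on some sequence of $O(T^{5/4}\log T)$ evenly spaced requests (Theorem 3). This determines the single-server minimax regret up to logarithms.

The lower bound is the main difficulty. The adversary controls only the budgets, and the provider may use any dynamic policy. We must therefore build demand on which dynamic pricing gains almost nothing, while the best static price is unusually hard to find.

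## II. RELATED WORK

**Learning prices.** Kleinberg and Leighton [2] proved regret bounds $O(m^{2/3}\log^{1/3}m)$ and $\Omega(m^{2/3})$ for $m$ buyers with arbitrary values in $[0,1]$ and unlimited supply. Limited supply is treated in [3] for i.i.d. values and in [4] for adversarial inputs. Learning with reusable resources is studied in [1], [5] under stochastic demand. The combination of adversarial arrivals and i.i.d. durations is standard in competitive analysis [6].

**Adversarial pricing with state.** Chawla, Devanur, Kulkarni and Niazadeh [7] compete in welfare with a finite family of schedulers. For hidden, adversarial job lengths they obtain the exponent $2/3$ against benchmarks that are randomly restarted. Emek, Lavi, Niazadeh and Shi [8] compete with a finite family of pricing policies when valuations, or at least state transition functions, are revealed. Our benchmark ranges over all prices and is never restarted, and its state is hidden.

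**Techniques.** We use exponential weights with bandit feedback [9] and batching [10]. The tree of prices is adapted from Koren, Livni and Mansour [11], who used it to improve the exponent for patient buyers from $3/4$ to $2/3$. Theorem 3 rules out such an improvement for our general problem. Our couplings follow classical ideas of Sonderman [12] and Brown [13].

The lower bound uses the multi-scale random walk of Dekel, Ding, Koren and Peres [14]. Hiding the state of the benchmark is the theme of Feige, Koren and Tennenholtz [15]. The new ingredients are the budget construction, and a proof that the provider can follow the states of only a few prices at once.

## III. PROBLEM MODEL

There are $C$ identical servers. A *trace* is a finite list of requests with arrival times $0\le t_1\le t_2\le\dots<T$ and budgets $v_i\in[0,1]$. It is fixed in advance and unknown to the provider.

If a server is free when request $i$ arrives, the provider posts a nonnegative price. The user pays it if it is at most $v_i$, and then holds one server during $[t_i,t_i+\tau_i)$. Any other request is lost. The provider sees arrivals, answers and completions, but not budgets.

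Runtimes are positive and i.i.d., with
$$\mathbb E\tau\ge1,\qquad \mathbb E\tau^2\le\kappa .$$
The provider knows $C$, $T$ and $\kappa$. Constants in the upper bounds depend only on $\kappa$, and $T$ is assumed large. We say that the hazard rate is *decreasing* if $\tau$ has a density whose hazard rate is nonincreasing on $(0,\infty)$.

Let $N(p)$ be the expected number of sales made by posting $p$ throughout, starting with all servers free. The regret of a mechanism $\mathcal A$ on a trace is
$$\mathit{Regret}=\sup_{p\in[0,1]}pN(p)-\mathbb E[\mathit{Rev}(\mathcal A)].$$

This is the problem of [1] with one instance type, unit demands and no stochastic assumption on the trace. The bound in [1] allows larger demands and has a better dependence on $C$. Our concern is the dependence on $T$.

## IV. PRICING MECHANISM FOR ARBITRARY DEMAND

### A. Design Rationale

The revenue of a static flat fee is its price times a count of jobs. Such counts can be compared on any trace.

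**Lemma 1.** *(a) The expected number of jobs that one server starts in an interval of length $x$ is at most $x+\kappa$.*

*(b) Fix a list of requests, and for each server a time before which it is unavailable. Consider admission rules that do not see a runtime before admitting the job. Admitting whenever a server is free maximizes the expected number of admissions.*

*Proof.* (a) The count is at most the least $i$ with $\tau_1+\dots+\tau_i>x$. By Lorden's inequality [16], this index has mean at most $x/\mathbb E\tau+\mathbb E\tau^2/(\mathbb E\tau)^2$.

(b) Give the $i$-th admitted job the same runtime under the greedy rule and under any other rule. Suppose that each of greedy's first $i-1$ admissions comes no later than the other rule's. Then each of these jobs also ends no later. When the other rule admits its $i$-th job, greedy has either admitted $i$ jobs already or has a free server. Induction completes the proof. □

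In particular, $N$ is nonincreasing and $N(p)\le C(T+\kappa)$. Restricting prices to $\mathcal P=\{1/K,2/K,\dots,1\}$ therefore costs $O(CT/K)$.

The remaining problem is that jobs admitted at one price block sales at the next. In general we handle this by holding each price for a long time. Under a decreasing hazard rate, a small move to the best price causes little blocking on average. We can then make small moves often and large moves rarely.

### B. Pricing Mechanism

Time is cut into *slots* of length $\Delta\ge1$, and $2^h$ consecutive slots form an *epoch*. Halving an epoch $\ell$ times gives the *windows* of depth $\ell$. Halving $\mathcal P$ in the same way gives the *blocks* of depth $\ell$. We require that $2^h$ divides $K$ and that $2^h\Delta\le T$.

**Algorithm 1: Nested Sampling of Prices (NEST)**

**Initialize:** Set $L(p)=0$ for $p\in\mathcal P$, and
$$M=2^h\Big(\Big\lceil \frac{T}{2^h\Delta}\Big\rceil+1\Big),\quad B=C\lceil64\kappa(\Delta+\ln T)\rceil,\quad \eta=\frac1B\sqrt{\frac{2\ln K}{M(K+h2^h)}} .$$
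Use $M$ slots, the first of which starts at a uniform time in $(-2^h\Delta,0]$.

**Upon the start of an epoch:**

1. Fix $\pi(p)\propto e^{-\eta L(p)}$ for this epoch, and assign the block $\mathcal P$ to the epoch.
2. For $\ell=1,\dots,h$, independently assign to each window of depth $\ell$ one half of its parent's block, with probability proportional to its $\pi$-mass.
3. For each slot, independently draw a price from $\pi$ conditioned on the slot's block.

**Upon an arrival:** Post the slot's price if a server is free.

**Upon the end of a slot** with price $p$ and revenue $R$: Add $(B-\min\{R,B\})/\pi(p)$ to $L(p)$.

**Discussions.** NEST uses only the revenue of each slot, so it never waits for a runtime to be revealed. With $h=0$ it is a batched bandit algorithm.

## V. THEORETICAL ANALYSIS

We first bound the cost of learning, and then the cost of changing prices.

For a slot $s$ and $p\in\mathcal P$, the *forced run* is the run of NEST in which the windows containing $s$ receive the blocks containing $p$, and $s$ receives $p$. Let $Y_s(p)$ be the number of sales in slot $s$ of this run.

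**Lemma 2.** *For every $p\in\mathcal P$,*
$$\mathbb E[\mathit{Rev}(\mathrm{NEST})]\ge p\sum_s\mathbb EY_s(p)-B\sqrt{2M(K+h2^h)\ln K}-O(C).$$

*Proof.* Let $\hat L_e$ be the increment of $L$ in epoch $e$. The standard inequality for exponential weights with nonnegative losses is
$$\sum_e\langle\pi_e,\hat L_e\rangle-\sum_e\hat L_e(p)\le\frac{\ln K}\eta+\frac\eta2\sum_e\langle\pi_e,\hat L_e^2\rangle .$$
The first sum is at least $MB-\mathit{Rev}(\mathrm{NEST})$. Each slot's price has law $\pi_e$, so the second sum has mean $MB-\sum_s\mathbb E\min\{pY_s(p),B\}$.

Expand $\hat L_e^2$ over ordered pairs of slots. A slot paired with itself contributes at most $B^2K$ to $\mathbb E\langle\pi_e,\hat L_e^2\rangle$. Now take two distinct slots whose smallest common window has depth $\ell$. Both have price $q$ with probability $\pi(q)^2/\pi(\text{depth-}\ell\text{ block of }q)$, so the pair contributes at most $B^22^\ell$. There are $2^{2h-\ell-1}$ such pairs per epoch. The total over all epochs is at most $B^2M(K+h2^h)$, and the choice of $\eta$ gives the stated error.

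It remains to remove the cap. The Paley–Zygmund inequality gives $\Pr(\tau\ge1/2)\ge1/(4\kappa)$. A server starts no further job in a slot once it has started more than $2\Delta$ jobs of this length there. A Chernoff bound then gives $\mathbb E(Y_s(p)-B)_+=O(C/T^2)$, and $M=O(T)$. □

**Theorem 1 (General runtimes).** *With $h=0$ and $K=\Delta=\lceil(T/\ln T)^{1/4}\rceil$, NEST has regret $O(CT^{3/4}\log^{1/4}T)$ on every trace.*

*Proof.* Fix $p\in\mathcal P$ and a slot. Condition on the residual runtimes $r_1,\dots,r_C$ of NEST's servers at the start of the slot. We apply Lemma 1(b) twice to the requests in this slot with budget at least $p$.

First, the static benchmark sells no more in expectation than a system that starts the slot empty.

Second, NEST's servers could imitate that empty system, by simulating instead of admitting the jobs it gives to server $i$ during the first $r_i$ time units. By Lemma 1(a), this loses at most $\sum_i(\min\{r_i,\Delta\}+\kappa)$ jobs in expectation. Posting $p$ does at least as well as the imitation.

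Summed over slots, $\sum_i\min\{r_i,\Delta\}$ is at most the work that NEST performs on jobs after their admission slot. A job admitted $x$ time units before its slot ends contributes $\int_x^\infty\Pr(\tau>y)\,dy$ in expectation. By Lemma 1(a), all jobs of one slot contribute at most
$$C\int_0^\infty\Pr(\tau>y)(y+\kappa)\,dy=O(C).$$
Hence $\sum_s\mathbb EY_s(p)\ge N(p)-O(CT/\Delta)$. By Lemma 2 the regret is $O(CT/K+CT/\Delta+C\sqrt{T\Delta K\log K})$. □

**Lemma 3.** *Suppose the hazard rate is decreasing. Run two systems on one trace, where the prices of the low system never exceed those of the high system. They can be coupled so that every running job of the high system has its own partner in the low system, which is at least as old. A request admitted by both gives two partners that end together.*

*Proof.* Give each low job an independent unit-rate Poisson process on time $\times[0,\infty)$. The job ends at the first point lying below its current hazard rate. A high job follows the same rule using its partner's process. It is no older, so it ends no later than its partner.

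If only the high system admits a request, then the low system is full and the high system was not. Some low job is therefore without a partner, and we assign it. Different high jobs use different processes or disjoint time intervals, so both systems have the correct laws. □

**Theorem 2 (Decreasing hazard rates).** *Let $\Delta=1$, and let $K=2^h$ be the least power of two above $T^{1/3}$. If the hazard rate is decreasing, NEST has regret $O(CT^{2/3}\log^2T)$ on every trace.*

*Proof.* Let $p^*$ maximize $pN(p)$ on $\mathcal P$, and let $b_\ell$ be the least price in its block of depth $\ell$. Thus $b_0=1/K$ and $b_h=p^*$. Optimality of $p^*$ gives
$$p^*\big(N(b_\ell)-N(p^*)\big)\le(p^*-b_\ell)N(b_\ell)=O(2^{-\ell}CT).\tag{1}$$

Fix a slot. Let $s_\ell$ be the start of its window of depth $\ell$, and let $s_{h+1}$ be the end of the slot. Let system $Z_\ell$ post $b_\ell$ before $s_{\ell+1}$, and $b_i$ during $[s_i,s_{i+1})$ for $i>\ell$. Then $Z_h$ is the benchmark.

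Up to the end of the slot, the forced run for $p^*$ never posts less than $Z_0$, and within the slot both post $p^*$. By Lemma 3 it has a free server whenever $Z_0$ does. It therefore sells at least as many jobs in the slot.

Next couple $Z_{\ell-1}$, as the low system, with $Z_\ell$. Both are static before $s_\ell$, and they post equal prices afterwards. For a low job $i$ running just before $s_\ell$, let $I_i$ be the part of its remaining life after its current partner ends. If it has no partner, $I_i$ is all of its remaining life. The law of these intervals is the same for all slots of the window. Moreover,
$$\mathbb E\sum_i|I_i|=\Lambda_{b_{\ell-1}}(s_\ell)-\Lambda_{b_\ell}(s_\ell),$$
where $\Lambda_p(t)$ is the expected remaining work under static price $p$ just before $t$.

After $s_\ell$, the low system never admits a job alone. Every job admitted only by $Z_\ell$ is therefore assigned to one of the jobs $i$ above, at a time in $I_i$. The jobs assigned to $i$ run one after another with fresh runtimes. As in Lemma 1(a), the expected number that start in the slot is at most $(1+\kappa)\Pr(I_i\text{ meets the slot})$.

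A nonempty $I_i$ meets at most $|I_i|+2$ slots. Given that it is nonempty, its mean length is at least $\mathbb E\tau\ge1$, because the hazard rate is decreasing. Summed over the slots of the window, the expected loss from $Z_\ell$ to $Z_{\ell-1}$ is thus at most
$$3(1+\kappa)\big(\Lambda_{b_{\ell-1}}(s_\ell)-\Lambda_{b_\ell}(s_\ell)\big).$$

The starts of these windows lie on a uniformly shifted lattice of spacing $2^{h-\ell}$. Also $\int\Lambda_p(t)\,dt=N(p)\,\mathbb E\tau^2/2$. Summing over windows and depths and using (1) gives
$$p^*\Big(N(p^*)-\sum_s\mathbb EY_s(p^*)\Big)\le O(1)\sum_{\ell=1}^h2^{\ell-h}p^*\big(N(b_{\ell-1})-N(b_\ell)\big)=O(hCT/K).$$
Lemma 2, with $B=O(C\log T)$, completes the proof. □

The exponent in Theorem 2 is optimal. Take exponential runtimes of mean one and arrivals $3\ln T$ apart. Except with probability $O(T^{-2})$, no job lasts until the next arrival. The unlimited-supply bound of [2] then gives regret $\Omega((T/\log T)^{2/3})$.

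## VI. A MATCHING LOWER BOUND

We now take one server. For convenience every runtime is $4$ and budgets lie in $[0,2]$. We rescale at the end.

With equal runtimes, two schedules can run half a job apart and receive the same answers for a long time. The adversary picks a secret price and slightly favors whichever schedule that price is on. Noise hides the advantage unless the provider moves between the schedules while remembering which is which.

The proof has four parts: (1) construct the traces; (2) bound the revenue of any mechanism; (3) show that few prices can be tracked at once; and (4) bound the information gained about the secret price.

The parameters are large integers $n$ and $K$ with $K^3\le n$, and $\varepsilon=1/K$. An absolute constant $w\in(0,10^{-3}]$ is fixed in Lemma 4. After that lemma, implicit constants may depend on $w$.

### (1) The traces

**Requests.** For $c=0,\dots,47n-1$, *burst* $c$ consists of $K$ requests. Request $(c,i)$ arrives at time $c+(i-1)/K$. It is either *live*, with budget
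$$p_i=1+w(i-1)/K,$$
or *dead*, with budget $0$.

The bursts are grouped into $n$ *rounds*. Round $k$ covers the bursts in $[a_k,a_{k+1})$, where $a_1=0$. Draw $u_k$ uniformly from $\{a_k+4,\dots,a_k+19\}$ and an independent fair bit $\beta_k$. Put
$$d_k=u_k+2\beta_k,\qquad z_k=u_k+4\beta_k,\qquad a_{k+1}=z_k+24 .$$
A round has between $28$ and $47$ bursts, and $37.5$ on average.

Bursts $d_k$ and $d_k+2$ are the first and second *gates* of the round. They have thresholds $\theta_k,\theta_k'\in\{0,\dots,K\}$. In a gate, request $i$ is live exactly when $i$ is at most the threshold. All other requests in the round are live. After round $n$, all requests are dead.

**Visits and lanes.** A mechanism *visits* a burst if the server is free for some request in it. We may assume that at each visit it either *skips* the burst, or makes one *query* by offering $p_i$ to a single request $(c,i)$. This loses no generality, for three reasons:

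- An offer above $p_i$ is always refused, and a job admitted at price zero can be simulated by waiting.
- Raising an offer in $(0,p_i]$ to $p_i$ does not change the answer.
- After a rejected query, the rest of the burst is dead.

After a skip or rejection at $c$, the next visit is $c+1$. After a sale at $(c,i)$, the next visit is $c+4$, and only indices at least $i$ are available there. Thus *the price can fall only after a skip or a rejection*. Static price $p_j$ queries index $j$ at every visit.

The *lane* of a mechanism in round $k$ is its first visit of the round, modulo $4$.

**Thresholds.** For $\alpha$ near $74.5$, define distributions on $\{0,\dots,K\}$ by
$$\rho_\alpha(\theta\ge i)=\frac\alpha{p_i}-74,\qquad\lambda(\theta\ge i)=\frac1{p_i}\qquad(1\le i\le K).$$
For $|\alpha-74.5|\le1/8$ and $0\le\gamma\le2\varepsilon$, let $Q_{\alpha,\gamma}$ be the law on pairs that puts

- mass $\rho_\alpha(i)-\gamma\lambda(i)-\gamma\mathbb 1\{i=0\}$ on $(i,i)$, for $0\le i\le K$;
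- mass $2\gamma\lambda(i)$ on $(i,0)$, for $1\le i\le K$.

Its marginals are $\rho_{\alpha+\gamma}$ and $\rho_{\alpha-\gamma}$. The points $(0,0)$ and $(K,K)$ each have mass at least $1/4$. Every other diagonal point has mass $(\alpha-\gamma)\lambda(i)=\Theta(w\varepsilon)$.

**Noise.** Following [14], let $k^-$ be $k$ minus the largest power of two dividing $k$. Set $W_0=0$ and $W_k=W_{k^-}+\xi_k$, with independent $\xi_k\sim\mathcal N(0,\sigma^2)$.

Each $W_k$ is a sum of $O(\log n)$ increments, and each integer lies in $O(\log n)$ of the dyadic intervals $(k^-,k]$. We can therefore choose $\sigma=\Theta(1/\log n)$ so that
$$\Pr\Big(\max_{k\le n}|W_k|>1/10\Big)\le1/n.\tag{2}$$
Let $\alpha_k$ be $74.5$ plus the value of $W_k$ clipped to $[-1/8,1/8]$.

**Scenarios.** In round $k$ we draw $(\theta_k,\theta_k')\sim Q_{\alpha_k,\gamma_k}$. There are $K+1$ scenarios, with laws $\mathbb P_0,\dots,\mathbb P_K$. In scenario $0$, $\gamma_k=\varepsilon$. In scenario $j\ge1$, let $y_k$ be the lane of static price $p_j$, and set
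$$\gamma_k=\begin{cases}2\varepsilon&\text{if }y_k\equiv d_k\pmod4,\\0&\text{if }y_k\equiv d_k+2\pmod 4,\\\varepsilon&\text{otherwise.}\end{cases}$$
The trace never depends on the provider's actions.

**Histories.** Fix a mechanism, and let $x_k$ be its lane. Let $O_k$ consist of $u_k$, $\beta_k$ and the answers it receives in round $k$. The history $H_k$ consists of its random seed and
$$X_1,O_1,\dots,X_{k-1},O_{k-1},X_k.$$
The variables $X_k$ are used only in the analysis. In scenario $0$, $X_k=W_k$. In scenario $j$, define recursively
$$\psi_k(x)=\mathbb P_j(y_k=x\mid H_{k-1},O_{k-1})-\mathbb P_j(y_k=x+2\mid H_{k-1},O_{k-1})\qquad(x\in\mathbb Z_4),$$
$$m_k=\psi_k(x_k),\qquad X_k=W_k+\varepsilon m_k,$$
with no conditioning for $k=1$, and with $m_0=X_0=0$.

We regard $\psi_k$ and $m_k$ as functions of the history, so they can also be evaluated in scenario $0$. They depend on $j$, which we usually suppress. For a vector with $\psi(x+2)=-\psi(x)$, write $\|\psi\|=|\psi(0)|+|\psi(1)|$. Then $|m_k|\le\|\psi_k\|\le1$.

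In scenario $j$, the history $H_k$ determines $W_1,\dots,W_k$, and $X_k$ carries no new information about $y_k$. Since $Q_{\alpha,\gamma}$ is affine in $\gamma$, the thresholds given $H_k,u_k,\beta_k$ have law
$$Q_{\alpha_k,\;\varepsilon(1+\psi_k(d_k))}.\tag{3}$$
Suppose the mechanism's first gate query is in lane $x_k$, at price $q$. It is accepted with probability
$$\frac{\alpha_k+\varepsilon m_k\pm\varepsilon}{q}-74,\tag{4}$$
with the plus sign at the first gate and the minus sign at the second. In scenario $0$ the same formula holds without the term $\varepsilon m_k$.

Call round $k$ *regular* if, given $H_k$, the probability of a skip in it is zero. This is the same property of $H_k$ in all scenarios. Let $I$ be the number of irregular rounds.

### (2) Revenue

Let $\mathit{Reg}_j$ be the expected regret in scenario $j$.

**Lemma 4.** *If $w$ is a small enough absolute constant, then*
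$$\mathit{Reg}_0\ge\frac{\mathbb E_0I}{1000}-\varepsilon n-O(1),\qquad \mathit{Reg}_j\ge\frac\varepsilon8\Big(n-2wn-\mathbb E_j\sum_k|m_k|\Big)-O(1)\quad(j\ge1).$$

*Proof.* Let $f_k$ be the first visit of round $k$, and let $q_k$ be the lowest price $p_i$ available at that visit. Put
$$\Phi_k=q_k(a_k-f_k-23)/4,\qquad\Gamma_k=(\text{revenue in round }k)+\Phi_{k+1}-\Phi_k .$$
Total revenue is $\sum_k\Gamma_k+O(1)$. We drop the index $k$ from $u,\beta,z,\alpha,m$.

Consider a round without skips. Follow the quantity $q(z+1-c)/4$, where $c$ is the current visit and $q$ is the current price. It falls by $q$ at a sale and by $q/4$ at a rejection. The last visit of the round is a sale, so its final value is $\Phi_{k+1}$. Hence
$$4\Gamma_k=q_k(a_{k+1}-a_k)+\sum_{\text{visits }c}(q-q^{\rm prev})(z+1-c)-\sum_{\text{rejections}}q,\tag{5}$$
where $q^{\rm prev}$ is the preceding price, initially $q_k$.

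*Static prices.* Each lane meets each gate with probability $1/4$. At a gate with marginal $\rho_{\alpha'}$, the price times the rejection probability is $75q-\alpha'$. For $k\ge2$, (5) therefore shows that $\Gamma_k$ has conditional mean $\alpha/8$ for every static $p_i$ in scenario $0$. For $p_j$ in scenario $j$, the two marginals are $\rho_{\alpha+2\varepsilon}$ and $\rho_\alpha$, so the mean is $(\alpha+\varepsilon)/8$.

*Regular rounds.* Condition on $H_k$. The *main path* is the sequence of visits and prices that the mechanism follows while all its queries are accepted. In a regular round it stays in lane $x_k$, and its prices are nondecreasing. A *hit* is a query of this path at a gate. By (4),
$$\mathbb E\sum_{\text{rejections}}q=37.5\,q_k-\frac{\alpha+\varepsilon m}2+75\sum_{c}(q-q^{\rm prev})\Pr(\text{hit at }c\text{ or later}),$$
where the last sum runs over the main path. In the expectation of (5), the price increase at visit $c$ of the main path thus has coefficient
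$$\mathbb E\big[(z+1-c)\,\mathbb 1\{c<a_{k+1},\text{ no rejection before }c\}\big]-75\Pr(\text{hit at }c\text{ or later}).$$

We claim that this coefficient is nonpositive. Multiply it by $16$ and sum over the sixteen values of $u$. Suppose that $r$ of them are at least $c$.

- Among these $r$ values, the average of $\mathbb E[z+1-c\mid u]=u+3-c$ is at most $14.5$. At least half of them have the parity of $c$, and so give a hit at $c$ or later. They contribute at most $-23r$ in total.
- For $u<c$, the quantity $z+1-c$ is positive only if $\beta=1$ and $u\ge c-4$. These positive terms total at most $(1+2+3+4)/2=5$.

This proves the claim when $r\ge1$. If $r=0$ and a positive term exists, then $a_k+20\le c\le a_k+23$. The value $u=c-9$ is then possible and gives no hit. It contributes $-6$, which proves the claim.

It remains to treat the visits after a rejection at a burst $e$. The price change at $e+1$ is determined by $H_k$ and $e$. Its size is at most $w$, and its coefficient in (5) is $z-e$. There are two cases:

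- If $x_k\equiv u\pmod 4$, then $e=z$.
- If $x_k\equiv u+2\pmod 4$, then $e=u+2$, and $z-e=\pm2$ according to $\beta$. By (4), the two rejection probabilities differ by at most $2\varepsilon$.

This change therefore contributes at most $\varepsilon w$ in expectation. Later changes are increases at visits $c\ge e+5$, where $z+1-c<0$. Altogether,
$$\mathbb E[\Gamma_k\mid H_k]\le(\alpha+\varepsilon m+2\varepsilon w)/8,\tag{6}$$
where the term $\varepsilon m$ is absent in scenario $0$.

*Irregular rounds.* All prices are $1+O(w)$. With absolute constants,
$$4\Gamma_k=a_{k+1}-a_k-\#\text{skips}-\#\text{rejections}+O(w).$$
The first gate query is rejected with probability $G+O(w+\varepsilon)$, where $G=75-\alpha$. Let $s$ be the number of skips on the main path in $[a_k,a_k+23]$.

If $s=0$, a hit has probability $1/2$. Querying both gates requires a skip between them. Some choice of $u$, $\beta$ and at most one gate answer therefore leads to a skip, and this choice has probability at least $1/128$.

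If $s\ge1$, the expected number of skips is at least $s/4$. Any $16$ consecutive bursts in this range contain at least $(13-s)/4\ge4-s$ queries of the main path. A hit therefore has probability at least $1/2-s/8$.

In both cases, the expected number of skips and rejections is at least $G/2+1/128-O(w+\varepsilon)$. For small $w$ and large $K$, this gives
$$\mathbb E[\Gamma_k\mid H_k]\le\alpha/8-1/1000.\tag{7}$$
Sum (6) and (7), and compare with the static prices. □

### (3) Few prices can be tracked at once

Given $H_k,u_k,\beta_k$, the answers of round $k$ define an event $E$ about the thresholds. The mechanism can query both gates only if the first one rejects. Hence $E$ is the whole space, a condition on one threshold, or has one of the forms
$$\{\theta<J,\ \theta'<J'\},\qquad\{\theta<J,\ \theta'\ge J'\}.$$

Put $g_k=\mathbb P_0(\theta_k<j\mid H_k,O_k)$. Let $A_k$ be the linear map that moves a fraction $g_k$ of the mass at $x$ to $x+1$, for the two lanes $x$ with the parity of $d_k$. It does not increase $\|\cdot\|$.

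**Lemma 5.** *Let $Q$ and $Q'$ be laws $Q_{\alpha,\gamma}$ whose parameters differ by at most $\delta=O(\varepsilon)$. For every answer event $E$, the total variation of $Q-Q'$ on $E$ is $O(\delta)Q(E)$. Moreover,*
$$\|\psi_{k+1}-A_k\psi_k\|=O(\varepsilon).\tag{8}$$

*Proof.* Each diagonal mass changes by a factor $1+O(\delta)$. The off-diagonal masses total $O(\varepsilon)$ and change by $O(\delta)$. The event $\{\theta<J,\theta'\ge J'\}$ has no off-diagonal mass, because $J'\ge1$. Every other answer event contains $(0,0)$ or $(K,K)$, and so has mass at least $1/4$. This proves the first claim. It also shows that $Q(\theta\ne\theta'\mid E)=O(\varepsilon)$.

For any value of $y_k$, the parameters in scenario $j$ are within $O(\varepsilon)$ of those in scenario $0$ at the same history. By Bayes' rule, the posterior of $y_k$ thus changes by $O(\varepsilon)$. Given a value of $y_k$ that meets a gate, price $p_j$ is rejected with posterior probability $g_k+O(\varepsilon)$. Its lane advances by one exactly when it is rejected. This gives (8). □

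Let $F(m)=m|m|$, and let $V=(\varepsilon n+\mathbb E_0I)\log n$.

**Lemma 6.** *With sums over $1\le j\le K$ and $1\le k\le n$,*

*(a)* $\ \mathbb E_0\sum_{j,k}\|\psi_k\|=O(n\log n)$;

*(b)* $\ \mathbb E_0\sum_j\sum_{k\text{ irregular}}\|\psi_k\|^2=O(V)$;

*(c)* $\ \mathbb E_0\sum_{j,k}|F(m_k)-F(m_{k-1})|=O(V)$.

*Proof.* All expectations are in scenario $0$.

*Step 1: uncertainty about a threshold shrinks $\psi$.* For $s\in\{0,1\}$, put
$$\delta_k(s)=\mathbb E\big[\mathbb 1\{d_k\equiv s\ (\mathrm{mod}\ 2)\}\min\{g_k,1-g_k\}\mid H_k\big].$$
Take the unit vector with $\psi(s)=1$ and $\psi(s+1)=0$. If $d_k$ has parity $s$ and $d_{k+1}$ has the other parity, then
$$\|A_{k+1}A_k\psi\|=|1-g_k-g_kg_{k+1}|+g_k(1-g_{k+1})\le1-2g_{k+1}\min\{g_k,1-g_k\}.$$
Given $H_{k+1}$, each parity has probability $1/2$. Given also the parity, $g_{k+1}$ has mean at least $1/4$. By the triangle inequality, every $H_k$-measurable vector $\psi$ satisfies
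$$\mathbb E\big[\|A_{k+1}A_k\psi\|\mid H_k\big]\le\|\psi\|-\tfrac14\sum_s\delta_k(s)|\psi(s)|.\tag{9}$$

*Step 2: the uncertainty grows with the distance from the queries.* Fix one of the $32$ values of $(u_k,\beta_k)$, and let $s$ be the parity of $d_k$. If no gate is queried, then $\delta_k(s)=\Omega(1)$.

Otherwise at most two indices can be queried at the gates. Let $r$ be the distance from $j$ to the nearest of them. All diagonal thresholds in $[j-r,j+r-1]$ produce the same answers. Those below $j$ have total mass $\Omega(\varepsilon r)$, and so do the others. If the range is cut off at $0$ or $K$, the atom there supplies this mass. Hence $\delta_k(s)=\Omega(\varepsilon r)$.

Use one value of $(u_k,\beta_k)$ for each parity. We obtain a nonempty set $S_k$ of at most four indices, determined by $H_k$ and not depending on $j$, such that
$$\delta_k(0),\ \delta_k(1)=\Omega(\varepsilon r_k),\qquad r_k=\operatorname{dist}(j,S_k).\tag{10}$$

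*Step 3: proof of (a).* Put $D_k=\sum_s\delta_k(s)|\psi_k(s)|$. By (8), $\|\psi_{k+2}\|\le\|\psi_k\|+O(\varepsilon)$ on every history. Together with (9), this gives
$$\mathbb E[\|\psi_{k+2}\|^2\mid H_k]\le\|\psi_k\|^2-\tfrac14\|\psi_k\|D_k+O(\varepsilon\|\psi_k\|+\varepsilon^2).$$
By (10) and the AM–GM inequality, for any constant $b$,
$$b\,\varepsilon\|\psi_k\|\le\tfrac18\|\psi_k\|D_k+O\big(\varepsilon/(1+r_k)\big).$$
Also $\sum_j1/(1+r_k)=O(\log n)$. Summing over $j$ and $k$, with boundary terms $O(K)$, yields
$$\mathbb E\sum_{j,k}\big(\|\psi_k\|D_k+\varepsilon\|\psi_k\|\big)=O(\varepsilon n\log n).\tag{11}$$
This proves (a).

*Step 4: proof of (b).* Fix $k>2K$ and $1\le L\le K$. Let $\bar r$ be the average of $r_{k-2},r_{k-4},\dots,r_{k-2L}$. Iterating (9) and (10) shows that, for a constant $c_0>0$,
$$\mathbb E\big[e^{c_0\varepsilon L\bar r}\,\|A_{k-1}\cdots A_{k-2L}\psi_{k-2L}\|\big]\le1 .$$
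Apply Markov's inequality, a union bound and (8). With probability at least $1-n^{-2}$, for all such $j,k,L$,
$$\|\psi_k\|\le n^5e^{-c_0\varepsilon L\bar r}+O(\varepsilon L).$$
The right side is $O(\varepsilon L)$ unless $\bar r<R:=6\ln n/(c_0\varepsilon L)$.

An index $j$ with $\bar r<R$ is within $2R$ of $S_t$ for at least half of the $L$ rounds $t$ in the average. By double counting, there are $O(R)$ such indices. Thus all but $O(\log n/(\varepsilon L))$ indices satisfy $\|\psi_k\|=O(\varepsilon L)$.

Summing over dyadic values of $L$ gives $\sum_j\|\psi_k\|^2=O(\log n)$ for all $k>2K$ on this event. The first $2K$ rounds and the exceptional event contribute $O(K^2)=O(\varepsilon n)$. This proves (b).

*Step 5: proof of (c).* In an irregular round, (8) gives $|F(m_{k+1})-F(m_k)|=O(\|\psi_k\|^2+\varepsilon^2)$. By (b), these rounds contribute $O(V)$.

In a regular round, put $m'=\psi_k(x_k+1)$. The mechanism's lane advances by one exactly when it is rejected. By (8), up to an error $O(\varepsilon)$,
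$$m_{k+1}=\begin{cases}m_k-g_km'&\text{if it meets no gate},\\(1-g_k)m_k&\text{if its gate query }J\text{ is accepted},\\g_km_k+m'&\text{if its gate query }J\text{ is rejected}.\end{cases}$$
In the second case $g_k=O(\varepsilon|j-J|)$. In the third, $1-g_k=O(\varepsilon|j-J|+\varepsilon)$.

Step 2 gives $\delta_k=\Omega(1)$ for the parity of $x_k+1$. Applied to the realized $(u_k,\beta_k)$, it gives $\delta_k=\Omega(\varepsilon|j-J|)$ for the parity of $x_k$. Hence $|m_{k+1}-m_k|=O(D_k+\varepsilon)$. Since $D_k\le\|\psi_k\|$,
$$|F(m_{k+1})-F(m_k)|=O\big(\|\psi_k\|D_k+\varepsilon\|\psi_k\|+\varepsilon^2\big).$$
Now apply (11). The initial terms $|F(m_1)|$ total at most $K$. □

### (4) Information

**Lemma 7.** *Let $\mathrm{TV}_j$ be the total variation distance between the laws of $(H_n,O_n)$ in scenarios $0$ and $j$. Then*
$$\frac1K\sum_j\mathrm{TV}_j\le O\Big(\sqrt{\varepsilon^3V\log^3n}\Big)+\frac1n .$$

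*Proof.* Stop the history at the first $X_k$ with $|X_k|>1/10$. By (2), this has probability at most $1/n$ in scenario $0$. In the rounds before the stop, no clipping occurs in either scenario.

Let $\mathrm{KL}_j$ be the relative entropy of the stopped history in scenario $0$ with respect to scenario $j$. We bound it by the chain rule.

Given the past, $X_k$ is Gaussian with variance $\sigma^2$ in both scenarios. The two means differ by $\varepsilon(m_k-m_{k^-})$. Since $(x-y)^2\le2|F(x)-F(y)|$, these terms total at most
$$\frac{\varepsilon^2}{2\sigma^2}\,\mathbb E_0\sum_k(m_k-m_{k^-})^2\le O(\varepsilon^2\log^3n)\;\mathbb E_0\sum_k|F(m_k)-F(m_{k-1})| .$$

In a regular round, (4) gives the acceptance probability $(74.5+X_k\pm\varepsilon)/q-74$ in both scenarios. So $O_k$ contributes nothing.

In an irregular round, (3) shows that the parameters differ by at most $\varepsilon\|\psi_k\|$. By Lemma 5, every answer event has likelihood ratio $1+O(\varepsilon\|\psi_k\|)$. Bounding relative entropy by the $\chi^2$ divergence, $O_k$ contributes $O(\varepsilon^2\|\psi_k\|^2)$.

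Lemma 6 now gives $\sum_j\mathrm{KL}_j=O(\varepsilon^2V\log^3n)$. Pinsker's and Jensen's inequalities complete the proof. □

**Theorem 3 (Lower bound).** *Let $C=1$, and let every runtime equal $1$. For every randomized mechanism and all large $T$, some trace gives regret*
$$\Omega\big(T^{3/4}/\log T\big).$$
*The trace has $O(T^{5/4}\log T)$ evenly spaced requests. The mechanism may know the runtime and all arrival times in advance.*

*Proof.* Take $n=\lfloor T/12\rfloor$ and $K=\lceil b\,n^{1/4}\ln n\rceil$ for a large constant $b$. Dividing times by $4$ and budgets by $2$ turns the traces above into traces of the stated form. It suffices to find a scenario with regret $\Omega(\varepsilon n)$.

If $\mathit{Reg}_0\ge\varepsilon n$, we are done. Otherwise Lemma 4 gives $\mathbb E_0I=O(\varepsilon n)$, so $V=O(\varepsilon n\log n)$. By Lemma 7, the average of $\mathrm{TV}_j$ is at most $O(b^{-2})+1/n$. This is at most $1/4$ for large $b$. With Lemma 6(a),
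$$\frac1K\sum_j\mathbb E_j\sum_k|m_k|\le O\Big(\frac{n\log n}K\Big)+\frac n4\le\frac n2 .$$
Lemma 4 then gives $\mathit{Reg}_j\ge\varepsilon n/20$ for some $j$. Some fixed trace in that scenario has at least this regret. □

## VII. CONCLUSION

On arbitrary demand, the minimax regret of flat-fee pricing on one server is $T^{3/4}$ up to logarithms, over i.i.d. runtimes with mean at least one and bounded second moment. Equal, known runtimes already attain this rate. With a decreasing hazard rate, the exponent is $2/3$ for every fixed capacity.

The lower bound uses one server and about $T^{1/4}\log T$ requests per runtime. Whether it extends to several servers with unit demands, or to bounded arrival rates, remains open. So does the optimal dependence on $C$.
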